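# Communication Can Destroy the Approximation Ratio of Decentralized Frank-Wolfe Methods, Even with Identically Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Frank-Wolfe methods are a standard tool for monotone continuous DR-submodular maximization. Their guarantees deteriorate as the spectral gap $\rho$ of the network shrinks, and one might hope to remove this dependence when all workers sample from one distribution. We show that this is impossible for the gossip method DeSVRFW-gp and the gradient-tracking method DeSVRFW-gt of Gao, Xu and Vucetic. With identically distributed data, $T$ iterations and link weights of order $1/T$, the approximation ratio of DeSVRFW-gt can be arbitrarily close to zero on two workers. That of DeSVRFW-gp can be $\mathcal O(1/\log\log K)$ on $K=2^\ell$ workers. In both examples an isolated worker attains $1-1/e-o(1)$. In contrast, DeSVRFW-gp keeps a constant ratio on every network for concave and for coverage objectives. Finally, for identically distributed data and positive semidefinite weights, the worst-case additive error of both methods is $\Theta(1/(\rho T))$ when $\rho$ is small and $\rho T\ge4$.

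## 1 Introduction

Many allocation and recommendation tasks maximize a function with diminishing returns, using data stored on several devices. In the decentralized formulation, $K$ workers solve

$$\max_{\mathbf x\in\Omega} f(\mathbf x)=\frac1K\sum_{k=1}^K\mathbb E_{\xi\sim\mathcal D^{(k)}}F^{(k)}(\mathbf x;\xi),\tag{1}$$

where $\Omega$ is compact and convex and each summand is monotone and DR-submodular. Workers exchange vectors with their neighbors through a weight matrix $W$ with spectral gap $\rho$.

[Gao *et al.*, 2021] proposed two variance-reduced methods for Eq. (1). DeSVRFW-gp averages the neighbors' gradient estimates, and its error bound does not vanish with the number of iterations $T$. DeSVRFW-gt tracks the global gradient, and its bound is $(1-1/e)\mathrm{OPT}-\mathcal O(1/(\rho^2T))$. On this basis they rank the second method above the first.

The dependence on $\rho$ is natural when workers hold different information. But suppose they all sample from the same distribution. Each could then reach the ratio $1-1/e$ alone, and a perfectly connected network reaches it too. This suggests the question: *With identically distributed data, do these methods have a guarantee that holds on every network?*

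For general DR-submodular objectives, neither does, even if we accept any constant ratio. Gossip fails because averaging two good solutions loses value, and this loss can recur at many time scales. Tracking fails because it can keep directing a worker to coordinates that are already worthless at that worker. Our contributions, also listed in Table 1, are as follows:

- DeSVRFW-gp attains the ratio $1-1/e$ for concave objectives and $(1-1/e)^2$ for coverage objectives, on every network. For general objectives its ratio can be $\mathcal O(1/\log\log K)$.
- On a two-worker instance, the ratio of DeSVRFW-gt is arbitrarily small while that of DeSVRFW-gp is nearly $1-1/e$ or better.
- With identically distributed data and positive semidefinite $W$, the factor $1/\rho^2$ improves to $1/\rho$, and no further.

The two examples with vanishing ratio use link weights of order $1/T$. Their objectives depend on $T$, but their dimensions and smoothness constants do not.

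| Method | Error bound of [Gao *et al.*, 2021] | Error, identical distributions | Worst ratio over networks, identical distributions |
|---|---|---|---|
| DeSVRFW-gp | does not vanish | $\Theta(1/(\rho T))$ | $\mathcal O(1/\log\log K)$ |
| DeSVRFW-gt | $\mathcal O(1/(\rho^2T))$ | $\Theta(1/(\rho T))$ | $0$, already for $K=2$ |

Table 1: The last two columns are new. The third assumes $W\succeq0$, small $\rho$ and $\rho T\ge 4$. The last takes $K=2^\ell$ and $T\to\infty$, and lets $W$ depend on $T$.

## 2 Related Work

**Continuous DR-submodular maximization.** Continuous greedy attains the ratio $1-1/e$ [Calinescu *et al.*, 2011; Bian *et al.*, 2017]. [Hassani *et al.*, 2017] showed that its naive stochastic version can fail with small batches. Our examples persist for every batch size.

The loss caused by a single averaging step is the familiar correlation gap [Agrawal *et al.*, 2012], which is a constant. Our gossip example nests its standard two-variable instance, with flat regions in the spirit of [Vondrák, 2013]. Our coverage guarantee uses the concave Poisson relaxation of [Dughmi *et al.*, 2011]; see also [Karimi *et al.*, 2017]. [Bolte *et al.*, 2022] build objectives around prescribed Frank-Wolfe trajectories in convex optimization.

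**Decentralized optimization.** The closest works are [Mokhtari *et al.*, 2018; Xie *et al.*, 2019; Gao *et al.*, 2021], which prove upper bounds for decentralized continuous greedy that depend on $\rho$. Later work develops other algorithms for the online problem [Zhang *et al.*, 2022; Wan *et al.*, 2026; Lu *et al.*, 2026].

The classical lower bounds in terms of $\rho$ give different functions to distant workers [Scaman *et al.*, 2017], so they do not cover our setting. For decentralized SGD with similar data, the spectral gap is known to overstate the effect of the network [Neglia *et al.*, 2020; Vogels *et al.*, 2022]. We know of no earlier lower bound for decentralized continuous greedy with identically distributed data.

## 3 Preliminaries

Functions are defined on a box $\mathcal X=\prod_i[0,b_i]$. Vector inequalities hold coordinatewise.

**Definition 1.** *A differentiable $f:\mathcal X\to\mathbb R_+$ is monotone DR-submodular if $0\le\nabla f(\mathbf y)\le\nabla f(\mathbf x)$ whenever $\mathbf x\le\mathbf y$.*

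By the chain rule, this class is closed under sums and composition. If $\mathbf x^*$ maximizes $f$ over $\Omega$ and $\mathrm{OPT}=f(\mathbf x^*)$, then

$$\langle\nabla f(\mathbf x),\mathbf x^*\rangle\ge f(\mathbf x\vee\mathbf x^*)-f(\mathbf x)\ge\mathrm{OPT}-f(\mathbf x).\tag2$$

**Definition 2.** *A coverage objective on $[0,1]^d$ has the form $f(\mathbf x)=\sum_{U\subseteq[d]}\omega_U\big(1-\prod_{i\in U}(1-x_i)\big)$ with $\omega_U\ge0$.*

This includes the multilinear extensions of facility location functions.

**Assumption 1.** *$W$ is nonnegative, symmetric and doubly stochastic, and $\|W-\mathbf 1\mathbf 1^\top/K\|_2=1-\rho<1$.*

**Assumption 2.** *$\Omega\subseteq\mathcal X$ is compact and convex, its diameter is at most $D\le2R$, and its points have norm at most $R$.*

**Assumption 3.** *All workers have the same $F$ and sample independently from the same distribution. The function $f=\mathbb EF(\cdot;\xi)$ is monotone DR-submodular. Stochastic gradients are unbiased, have variance at most $\sigma^2$, and satisfy $\mathbb E\|\nabla F(\mathbf x;\xi)-\nabla F(\mathbf y;\xi)\|^2\le L^2\|\mathbf x-\mathbf y\|^2$.*

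We now recall the two methods. Capital letters stack the workers' vectors as rows, and bars denote averages over workers. Starting from $X_1=0$, each worker forms the estimator of [Fang *et al.*, 2018] from fresh batches:

$$\mathbf v_1=\nabla F(\mathbf x_1;S_1),\qquad\mathbf v_t=\mathbf v_{t-1}+\nabla F(\mathbf x_t;S_{2,t})-\nabla F(\mathbf x_{t-1};S_{2,t}).$$

DeSVRFW-gp sets $Y_t=WV_t$. DeSVRFW-gt sets $Y_0=V_0=0$ and

$$Y_t=W(Y_{t-1}+V_t-V_{t-1})=WV_t-\sum_{s<t}W^{t-s}(I-W)V_s.\tag3$$

Both maps $V\mapsto Y$ are linear, and both leave unchanged a sequence that is common to all workers. For $t=1,\dots,T$, both methods update

$$\mathbf u_t^{(k)}\in\arg\max_{\mathbf u\in\Omega}\langle\mathbf y_t^{(k)},\mathbf u\rangle,\qquad X_{t+1}=WX_t+\tfrac1TU_t.\tag4$$

Thus $\mathbf x_{t+1}^{(k)}\in\frac tT\Omega$, and summing a geometric series gives

$$\|X_t-\bar X_t\|_F\le\sqrt KR/(\rho T).\tag5$$

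We measure the estimation error by

$$\nu^2=\frac1{KT}\sum_{t,k}\mathbb E\|\mathbf v_t^{(k)}-\nabla f(\mathbf x_t^{(k)})\|^2 .$$

The *prescribed batch sizes* of [Gao *et al.*, 2021] are $|S_1|=\lceil\sigma^2T^2/(L^2D^2)\rceil$ and $|S_{2,t}|=\lceil9R^2T/(\rho^2D^2)\rceil$. Eq. (5) implies $\|X_t-X_{t-1}\|_F\le3\sqrt KR/(\rho T)$, and the estimation error is a martingale. Under Assumption 3 these batch sizes therefore give

$$\nu^2\le\frac{\sigma^2}{|S_1|}+T\,\frac{9L^2R^2}{\rho^2T^2|S_{2,t}|}\le\frac{2L^2D^2}{T^2}.\tag6$$

Our examples all have the following form, where $\mathcal S_d$ is the probability simplex in $\mathbb R^d$.

**Definition 3.** *A Gaussian instance has $\Omega=\mathcal S_d\times\mathcal S_m$ and $F(\mathbf x,\mathbf z;\xi)=f(\mathbf x,\mathbf z)+\langle\xi,\mathbf z\rangle$ at every worker. Here $f$ is $L$-smooth and monotone DR-submodular on $[0,1]^{d+m}$, and $\xi\sim\mathcal N(0,\sigma^2I/m)$.*

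Such an instance satisfies Assumptions 2 and 3 with $R=\sqrt2$ and $D=2$. It also satisfies the bounded-gradient assumption of [Gao *et al.*, 2021]. Our negative results hold for every $\sigma>0$ and all batch sizes that are equal across workers.

## 4 Limits of Decentralized Stochastic Variance-Reduced Frank-Wolfe Methods

### 4.1 The Gossip-based Method

For two classes of objectives, the guarantee does not depend on the network.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $T\ge2$, and let $f$ be $L$-smooth and monotone DR-submodular. For any gradient estimates with error $\nu$, DeSVRFW-gp satisfies*

$$\mathbb Ef(\bar{\mathbf x}_{T+1})\ge\alpha\,\mathrm{OPT}-D\Big(\nu+\frac{LR}{\sqrt T}\Big)-\frac{LR^2}T,$$

*with $\alpha=1-1/e$ if $f$ is concave, and $\alpha=(1-1/e)^2-1/T$ if $f$ is a coverage objective.*

No positive constant $\alpha$ works for all objectives. Define functions on $[0,1]$ by

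$$p_0(s)=s,\qquad r_i=p_i(1),\qquad p_{i+1}(s)=2p_i(s/2)-p_i(s/2)^2/r_i.\tag7$$

**Theorem 2.** *We have $r_\ell=\mathcal O(1/\log\ell)$. For every $\ell\ge1$ and $\eta>0$ there is a constant $C$ with the following property. For every large integer $N$ and infinitely many $T$, there are a positive definite $W$ on $K=2^\ell$ workers satisfying Assumption 1, and a Gaussian instance whose dimension does not depend on $T$, such that*

$$\mathrm{OPT}\ge1,\qquad L\le CN,\qquad\rho T\ge N/C,$$

*and DeSVRFW-gp has $\mathbb Ef(\bar{\mathbf x}_{T+1})\le(r_\ell+\eta)\mathrm{OPT}$. The same bound holds for every local output.*

**Remark 1.** *Since $r_2=119/192<1-1/e$, four workers can already do worse than the guarantee of one. In general the ratio is $\mathcal O(1/\log\log K)$. The loss is not a discretization error, because $LR^2/T\to0$.*

### 4.2 The Gradient-Tracking-based Method

With tracking, two workers are enough to lose almost all of the value.

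**Theorem 3.** *For every $\eta>0$ there are $\gamma$, $L$ and a dimension with the following property. For all large $T$ there is an $L$-smooth Gaussian instance of that dimension, with $\mathrm{OPT}\ge1/2$, such that on two workers with $W=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top/2$ and $\rho=\gamma/T$:*

*(a) DeSVRFW-gt has $\mathbb Ef(\bar{\mathbf x}_{T+1})\le\eta\,\mathrm{OPT}$, and the same holds for both local outputs;*

*(b) DeSVRFW-gp with the prescribed batch sizes has $\mathbb Ef(\bar{\mathbf x}_{T+1})\ge(1-1/e-\eta)\mathrm{OPT}$.*

**Remark 2.** *The bound of [Gao et al., 2021] is vacuous at this $\rho$, so there is no contradiction. Their ranking of the methods concerns $T\to\infty$ on a fixed network. Before that regime, the ranking can be reversed by an unbounded factor.*

### 4.3 The Exact Dependence on the Spectral Gap

**Theorem 4.** *(a) Under Assumptions 1–3 and the prescribed batch sizes, DeSVRFW-gp satisfies*

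$$\mathbb Ef(\bar{\mathbf x}_{T+1})\ge(1-1/e)\mathrm{OPT}-16LR^2/(\rho T).$$

*So does DeSVRFW-gt if every eigenvalue of $W$ is at least $-1/2$.*

*(b) There are absolute constants $c,\rho_0>0$ with the following property. For either method, every $\rho\le\rho_0$ and every $T\ge4/\rho$, some Gaussian instance on two workers with $W=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top/2$ has*

$$\mathbb Ef(\bar{\mathbf x}_{T+1})\le(1-1/e)\mathrm{OPT}-cLR^2/(\rho T).$$

**Remark 3.** *Rescaling gives part (b) for any $L$ and $R$. In this range, error $\epsilon$ therefore takes $\Theta(LR^2/(\rho\epsilon))$ iterations in the worst case. By Theorem 2, DeSVRFW-gp needs order $LR^2/(\rho\,\mathrm{OPT})$ iterations to guarantee any fixed positive ratio on all networks.*

## 5 Main Proof

We first prove the two guarantees. We then reduce the construction of examples to checking a schedule of coordinates, and give three such schedules.

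### 5.1 Proof of Theorems 1 and 4(a)

*Proof of Theorem 1.* Let $\tilde X_t=WX_t$ and $\Delta_t^{(k)}=\|\mathbf y_t^{(k)}-\nabla f(\tilde{\mathbf x}_t^{(k)})\|$. Double stochasticity gives

$$\sum_{k,j}w_{kj}\|\mathbf x_t^{(j)}-\tilde{\mathbf x}_t^{(k)}\|^2=\|X_t\|_F^2-\|\tilde X_t\|_F^2 .$$

By Eq. (4), $\|X_{t+1}\|_F^2-\|\tilde X_t\|_F^2\le KR^2(2t-1)/T^2$. Since $X_1=0$, the displayed quantities sum over $t$ to at most $KR^2$. Smoothness and the Cauchy–Schwarz inequality yield

$$\frac1{KT}\sum_{t,k}\mathbb E\Delta_t^{(k)}\le\nu+LR/\sqrt T.\tag8$$

In both cases there are a concave function $g$ and numbers $a,\kappa_t\in(0,1]$ with

$$af\le g\le f,\qquad\nabla g\ge\kappa_t\nabla f\ \text{ on }\tfrac tT\Omega.$$

For concave $f$, take $g=f$ and $a=\kappa_t=1$. For coverage, write $x(U)=\sum_{i\in U}x_i$ and take

$$g(\mathbf x)=\sum_U\omega_U(1-e^{-x(U)}),\qquad a=1-1/e,\qquad\kappa_t=e^{-t/T}.$$

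The value bounds follow from $1-e^{-x(U)}\le1-\prod_{i\in U}(1-x_i)\le\min\{1,x(U)\}$. The gradient bound follows from $\partial_if\le e^{x_i}\partial_ig$.

We drop the worker index. Concavity, the gradient bound, smoothness and Eqs. (2) and (4) give

$$g(\mathbf x_{t+1})-g(\tilde{\mathbf x}_t)\ge\frac{\kappa_t}T\langle\nabla f(\mathbf x_{t+1}),\mathbf u_t\rangle\ge\frac{\kappa_t}T\Big(\mathrm{OPT}-\frac{g(\tilde{\mathbf x}_t)}a-D\Delta_t-\frac{LR^2}T\Big).$$

Gossip cannot decrease the workers' average of $g$. Hence $\Gamma_t=a\,\mathrm{OPT}-\frac1K\sum_kg(\mathbf x_t^{(k)})$ satisfies

$$\Gamma_{t+1}\le\Big(1-\frac{\kappa_t}{aT}\Big)\Gamma_t+\frac{D\bar\Delta_t}T+\frac{LR^2}{T^2}.$$

The sum $\sum_t\kappa_t/(aT)$ equals $1$ in the concave case and is at least $1-1/T$ for coverage. Unroll the recursion, then apply Eq. (8) and $f(\bar{\mathbf x}_{T+1})\ge g(\bar{\mathbf x}_{T+1})\ge a\,\mathrm{OPT}-\Gamma_{T+1}$. ∎

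*Proof of Theorem 4(a).* Subtract $\nabla f(\bar{\mathbf x}_t)$ from every row of $V_t$ and $Y_t$, and call the results $V_t'$ and $Y_t'$. By Eq. (5), the root mean square of the rows of $V'$, over workers, iterations and samples, is at most $\nu+LR/(\rho T)$.

The map $V'\mapsto Y'$ is the map $V\mapsto Y$. For gossip it is nonexpansive. For tracking it acts on the $\mu$-eigenspace of $W$ as a convolution in time. By Eq. (3), the kernel has $\ell_1$ norm $1$ if $\mu=1$, and otherwise

$$|\mu|+\frac{|\mu|(1-\mu)}{1-|\mu|}\le2\qquad(-1/2\le\mu<1).$$

By Young's inequality, the root mean square of $Y'$ is at most twice that of $V'$. Smoothness and Eqs. (2) and (4) give

$$f(\bar{\mathbf x}_{t+1})\ge f(\bar{\mathbf x}_t)+\frac1T\Big(\mathrm{OPT}-f(\bar{\mathbf x}_t)-\frac D{\sqrt K}\|Y_t'\|_F\Big)-\frac{LR^2}{2T^2}.$$

The final error is thus at most $2D(\nu+LR/(\rho T))+LR^2/(2T)$. Now use Eq. (6) and $D\le2R$. ∎

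### 5.2 From Schedules to Identically Distributed Data

Index $K=2^\ell$ workers by $\{0,1\}^\ell$. A *level-$i$ cluster* consists of the $2^i$ workers with given values of the bits $i+1,\dots,\ell$. Let $P_i$ average within level-$i$ clusters, so that $P_0=I$.

Call $W$ *hierarchical* if $W=\sum_{i=0}^\ell\pi_iP_i$ with all $\pi_i>0$ and $\sum_i\pi_i=1$. Such a matrix is positive definite, and its positive powers are hierarchical. Its entry $w_{kj}$ strictly decreases with the level of the smallest cluster containing both $k$ and $j$.

A *schedule* assigns a coordinate vector $\mathbf u_t^{(k)}\in\mathbb R^d$ to every worker and iteration. It determines $X_t$ through Eq. (4). Given a function $h$ and one of the two methods, it determines $Y_t$ through $\mathbf v_t^{(k)}=\nabla h(\mathbf x_t^{(k)})$. The schedule is *admissible* if:

1. each chosen coordinate is a largest entry of $\mathbf y_t^{(k)}$, with ties allowed;
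2. at $t=1$ and at $t=2$, all workers make the same choice;
3. the coordinate that a worker chooses at $t=3$ is chosen by no other worker at any $t\ge3$.

**Lemma 1.** *For every $K=2^\ell$ and $\eta>0$ there are $m$ and $\beta>0$ with the following property. Let $W$ be hierarchical with $\pi_0\ge1-\beta$. Let $h$ be $L_0$-smooth and monotone DR-submodular on $[0,1]^d$, with a schedule that is admissible for one of the methods. Then there is an $(L_0+\eta)$-smooth Gaussian instance with*

$$0\le f-h\le\eta,\qquad\|\nabla f-(\nabla h,0)\|\le\eta.$$

*On this instance, with probability at least $1-\eta$, all maximizers in Eq. (4) are unique and the $\mathbf x$-parts of the method's choices follow the schedule up to a permutation of the workers.*

*Proof.* The sampling noise gives each worker a label, and a small perturbation of $h$ uses the labels to resolve the ties.

**Labels.** The estimator of worker $k$ is always $\nabla f+(0,\bar\xi^{(k)})$, where $\bar\xi^{(k)}$ is the mean of its first batch. Let $\lambda_k$ be the position of the largest entry of $\bar\xi^{(k)}$. These labels are independent and uniform on $[m]$.

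Consider the event that the labels are distinct and that, for each $k$, row $k$ of both $W\bar\xi$ and $W^2\bar\xi$ is largest at $\lambda_k$. For large $m$ and then small $\beta$, this event has probability at least $1-\eta$. By scale invariance, the choice of $m$ and $\beta$ does not depend on $\sigma$ or $|S_1|$. We work on this event.

We will arrange that $\nabla_{\mathbf z}f$ is a multiple of $\mathbf 1$ at all visited points. Then the $\mathbf z$-maximizers are almost surely unique, and

$$\mathbf z_3^{(k)}=\tfrac1T\Big(\mathbf e_{\lambda_k}+\sum_jw_{kj}\mathbf e_{\lambda_j}\Big).$$

The level sets of this vector determine the set of labels in each cluster containing $k$. Assign to the vector a *role* in $\{0,1\}^\ell$. Bit $i$ of the role is $0$ if the smallest label in the level-$i$ cluster of $k$ lies in its level-$(i-1)$ cluster, and is $1$ otherwise. The map from workers to roles preserves the cluster structure, so it is a permutation that preserves $W$.

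**Perturbation.** Since $W$ is invertible, there are vectors $\mathbf c_t^{(k)}$ that the map $V\mapsto Y$ sends to the scheduled vectors $\mathbf u_t^{(k)}$. For $t\le2$ they do not depend on $k$.

Scheduled points with different $t$ have different coordinate sums. For $t\ge4$, scheduled points with different $k$ are also distinct, because the coordinate chosen by $k$ at iteration 3 is strictly largest at worker $k$.

Let $\chi$ denote smooth bumps that equal $1$ near the origin and have sufficiently small support. Let $\Pi(\mathbf x,\mathbf z)$ be the sum of the following terms:

- $\chi(\mathbf x-\mathbf p)\langle\mathbf c_t^{(k)},\mathbf x-\mathbf p\rangle$, once for each distinct scheduled point $\mathbf p=\mathbf x_t^{(k)}$ with $t\ne3$ and $t\le T$;
- $\chi(\mathbf x-\mathbf x_3)\chi(\mathbf z-\mathbf z')\langle\mathbf c_3^{(k)},\mathbf x-\mathbf x_3\rangle$, for each of the finitely many possible values $\mathbf z'$ of $\mathbf z_3$, where $k$ is the role of $\mathbf z'$.

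Let $A$ bound the absolute values of $\Pi$ and of its first and second partial derivatives. Let $s$ be the sum of all $d+m$ coordinates, and set

$$f=h+\varepsilon\Big(\Pi+A\big(1+(d+m+1)s-s^2/2\big)\Big).$$

The term multiplied by $\varepsilon$ is nonnegative and monotone DR-submodular. For small $\varepsilon$, the stated bounds on $f$ hold.

At a scheduled point of role $k$, we have $\nabla f=(\nabla h+\varepsilon\mathbf c_t^{(k)},0)$ plus a multiple of $\mathbf 1$. By induction on $t$, the $\mathbf x$-part of that worker's $\mathbf y_t$ is its scheduled value, plus $\varepsilon\mathbf u_t^{(k)}$, plus a multiple of $\mathbf 1$. Its unique largest entry is therefore the scheduled one. ∎

### 5.3 Proof of Theorem 2

**Lemma 2.** $r_\ell=\mathcal O(1/\log\ell)$.

*Proof.* By induction, $p_i$ is nondecreasing, $p_i(s)\le s$, and $0<r_{i+1}\le r_i$. For $j\ge i$, Eq. (7) and $r_j\le r_i$ give

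$$1-p_{j+1}(s)/r_i\ge\big(1-p_j(s/2)/r_i\big)^2,$$

where the quantity being squared is nonnegative. Put $r=r_\ell$ and $n=\lceil\log_2(2/r)\rceil$. Iterating $n$ times gives, for $i\le\ell$,

$$1-r_{i+n}/r_i\ge(1-2^{-n}/r_i)^{2^n}\ge4^{-1/r}.$$

Here we used $1-x\ge4^{-x}$ on $[0,1/2]$. Hence $r\le\exp(-\lfloor\ell/n\rfloor4^{-1/r})$, and so $\ell\le n(1+4^{1/r}\ln(1/r))=e^{\mathcal O(1/r)}$. ∎

**One merging step.** Fix a small $\varepsilon>0$. Choose nondecreasing functions $\tau,\theta$ on $\mathbb R_+$ with Lipschitz derivatives such that:

- $\tau$ is concave, $\tau(a)=a$ on $[0,1]$, and $\tau\le1+\varepsilon$;
- $\theta$ is convex, $\theta=0$ on $[0,\varepsilon]$, $\theta'\le1$, and $\theta(a)\ge a-2\varepsilon$.

Define

$$H(a,b)=\tau(a)+\tau(b)-\frac{\theta(\tau(a))\,\theta(\tau(b))}{1+\varepsilon}.$$

This function is monotone DR-submodular, and its partial derivatives lie in $[0,1]$. Moreover,

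$$\nabla H(a,b)=(1,1)\quad\text{if }\max\{a,b\}\le1\text{ and }\min\{a,b\}\le\varepsilon.\tag9$$

Put $\hat p_0(s)=s$, $c_i=\hat p_{i-1}(1)+2\varepsilon$, and

$$\hat p_i(s)=c_iH\big(\hat p_{i-1}(s/2)/c_i,\ \hat p_{i-1}(s/2)/c_i\big).$$

Each $\hat p_i$ is nondecreasing and 1-Lipschitz. As $\varepsilon\to0$, $H$ converges uniformly to $a+b-ab$ on $[0,1]^2$, so $\hat p_i\to p_i$ on $[0,1]$. Fix $\varepsilon$ with $\hat p_\ell(1)+2\varepsilon\le r_\ell+\eta/2$.

**The objective.** Choose integers $n_0,n_1$ with $e^{-\varepsilon^2n_0}\le\varepsilon2^{-\ell-1}$ and $n_1\ge2(n_0+1)/\varepsilon$. For $N\ge n_1$, let $\delta_{\ell+1}=1$, $\delta_\ell=1/N$, and $\delta_i=\delta_{i+1}/n_1$ for $i<\ell$. Partition the time interval $(0,1]$ into *level-$i$ intervals* of length $\delta_i$.

There is a variable $x_{k,J}$ for every worker $k$ and level-1 interval $J$, and one further variable $x_0$. Set $A_{\{k\},J}=x_{k,J}$. For a level-$i$ cluster $\mathcal C$ with halves $\mathcal C',\mathcal C''$, a level-$i$ interval $J$, and a level-$(i+1)$ interval $I$, define

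$$B_{\mathcal C,J}=c_i\delta_i\,H\Big(\frac{A_{\mathcal C',J}}{c_i\delta_i},\frac{A_{\mathcal C'',J}}{c_i\delta_i}\Big),\qquad A_{\mathcal C,I}=\sum_{J\subset I}B_{\mathcal C,J}.$$

Let $h=x_0+A_{\{0,1\}^\ell,(0,1]}$.

All these functions are monotone DR-submodular, vanish at zero, and have partial derivatives in $[0,1]$. Each is therefore at most the sum of its variables, and $\max_{\mathcal S_d}h=1$. By induction on $i$,

$$B_{\mathcal C,J}=\delta_i\hat p_i(s)\quad\text{when all its variables equal }s\delta_12^{-i}.\tag{10}$$

The function $h-x_0$ is a sum of $N$ copies of $B(N\,\cdot)/N$ on disjoint variables, where $B$ does not depend on $N$. Thus $h$ is $\mathcal O(N)$-smooth.

**The network.** Let $\gamma_i=\varepsilon^2/\delta_i$, let $T$ be a large multiple of $1/\delta_1$, and put

$$W=P_\ell+\sum_{i=1}^\ell e^{-\gamma_i/T}(P_{i-1}-P_i).$$

This matrix is hierarchical. As $T\to\infty$, we have $\pi_0\to1$ and $\rho T\to\varepsilon^2N$.

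In $W^n$, the coefficients of $P_0,\dots,P_{i-1}$ sum to $e^{-\gamma_in/T}$. This has two consequences:

- (i) every entry of $W^n$ is at most $2^{-i}+e^{-\gamma_in/T}$;
- (ii) if $j$ lies outside a level-$(i-1)$ cluster $\mathcal C'$, then $\sum_{k\in\mathcal C'}(W^n)_{jk}\le\gamma_in/T$.

**The schedule.** At iteration $t$, worker $k$ chooses $x_{k,J}$, where $t/T\in J$. We claim that at every worker and iteration,

$$A_{\mathcal C,I}\le(\hat p_i(1)+\varepsilon)\delta_{i+1}\tag{11}$$

for all level-$i$ clusters $\mathcal C$ and level-$(i+1)$ intervals $I$, where $0\le i\le\ell$.

The case $i=0$ is immediate. Let $i\ge1$, and consider a level-$i$ interval $J$ that ended at least $n_0\delta_i$ before the current time $(t-1)/T$. By (i), all its variables are at most $(1+\varepsilon/2)\delta_12^{-i}$. By Eq. (10), $B_{\mathcal C,J}\le\delta_i(\hat p_i(1)+\varepsilon/2)$. At most $n_0+1$ other level-$i$ intervals have begun, and each contributes at most $\delta_i$. Since $(n_0+1)\delta_i\le\varepsilon\delta_{i+1}/2$, Eq. (11) follows.

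Next let $J$ be the level-$i$ interval containing $t/T$. By (ii), at every worker outside a level-$(i-1)$ cluster $\mathcal C'$,

$$A_{\mathcal C',J}\le\gamma_i\delta_i^2=\varepsilon^2\delta_i\le\tfrac12\varepsilon c_i\delta_i.\tag{12}$$

Now change the first two iterations so that everyone copies one fixed worker. This raises each $A$ by at most $2/T$, and it ensures conditions 2 and 3.

The derivative of $h$ in a scheduled variable is a product of partial derivatives of $H$, one for each current interval. Any worker lies outside at least one half of each cluster. So for large $T$, Eqs. (11) and (12) place all these arguments in the region of Eq. (9). The scheduled variable thus has derivative $1$ at every worker. All derivatives are at most $1$, so the schedule is admissible for DeSVRFW-gp.

By Eqs. (10) and (11), the average output and all local outputs have $h\le\hat p_\ell(1)+\varepsilon+2/T\le r_\ell+\eta/2$. Lemma 1 with accuracy $\eta/4$ completes the proof. ∎

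### 5.4 Proof of Theorem 3

Each worker first builds up its own coordinate $q_k$. This switches off a family of *decoys* $a_{kj}$ at that worker, but not at the other one. Tracking then averages the two gradients, and each worker spends the rest of its budget on its own decoys.

**The objective.** Fix $\gamma\ge8$ and a large integer $M$. Put

$$b=e^{-\gamma}/\gamma,\qquad c=M^{-3/2},\qquad t_0=\lfloor4T/\gamma\rfloor,\qquad t_1=\lceil3.5T/\gamma\rceil.$$

The *ramp* on an interval is the continuous function that equals $1$ to its left, equals $0$ to its right, and is linear on it. Let $\chi_1,\chi_2,\chi_3$ be the ramps on $[\frac{0.75}\gamma,\frac1\gamma]$, $[\frac2\gamma-b,\frac2\gamma+b]$ and $[\frac{3.6}\gamma,\frac{3.8}\gamma]$.

For a number $P\in[2,30]$ chosen below, define

$$\varphi(0)=0,\qquad\varphi'=(P-2)\chi_1+2\chi_2.$$

Then $0\le\varphi\le30$. Let $\Lambda$ be a Lipschitz constant of $\varphi'$ that is valid for all such $P$, and let $\vartheta=cM\Lambda$. Define

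$$\Phi(0)=0,\qquad\Phi'(q)=1+29\chi_3(q)+\vartheta(t_0/T-q),$$

$$h=\Phi(q_1+q_2)+c\sum_{k=1}^2\sum_{j=1}^M\big[\varphi(q_k+a_{kj}/c)-\varphi(q_k)\big].$$

Take $M$ so large that $2\vartheta+30cM\le1$ and $2\gamma/\sqrt M\le b$. The first inequality makes $h$ monotone. The only convex terms are $-cM\varphi(q_k)$, and $\Phi''\le-\vartheta$ cancels their curvature. Thus $h$ is DR-submodular, with a smoothness bound that does not depend on $T$. Its maximum over the simplex is at least $\Phi(1)\ge1/2$.

**The schedule.** Both workers choose $q_1$ at $t=1$ and $q_2$ at $t=2$. For $3\le t\le t_0$, worker $k$ chooses $q_k$. Divide the remaining iterations into $M$ consecutive blocks of length at most $2T/M$. In block $j$, worker $k$ chooses $a_{kj}$.

For $t\ge3$, let $q^+$ be the value of $q_k$ at its owner $k$, and let $q^-$ be its value at the other worker. Both are nondecreasing until $t_0+1$, and $q^-$ remains nondecreasing afterwards. Write $s=\gamma(t-1)/T$. Solving Eq. (4) gives, uniformly as $T\to\infty$,

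$$\gamma q^\pm=o(1)+\begin{cases}\frac s2\pm\frac12(1-e^{-s}),&s\le4,\\[2pt]2\pm\frac12(e^4-1)e^{-s},&4\le s\le\gamma.\end{cases}$$

For large $T$, it follows that:

- $q^+$ crosses the first ramp before $s=2$ and the second before $s=3.4$, and it stays above $2/\gamma+b$ afterwards;
- $q^-$ crosses the first ramp between $s=2.3$ and $s=3.4$, and it never exceeds $2/\gamma-2b$.

At iteration $t_1$, every decoy therefore has derivative $0$ at its owner and $2$ at the other worker. Tracking preserves the sum over workers, so the decoy's two tracker entries sum to $2$.

By Eq. (3), a change in the difference of the two derivatives at iteration $t$ enters the difference of the trackers at $t_1$ with weight $(1-\rho)^{t_1-t+1}$. The owner's entry minus the other entry is thus $(P-2)E_1-2E_2$, where

$$E_1\ge e^{-1.2}-e^{-1.5}-o(1)>\tfrac1{14},\qquad0\le E_2\le1.$$

Neither $E_1$ nor $E_2$ depends on $P$. Choose $P=2+2E_2/E_1\in[2,30]$. Both tracker entries of every decoy then equal $1$ at $t_1$. They remain $1$ as long as its two derivatives do not change.

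**Admissibility.** Eq. (3) gives a maximum principle: while a partial derivative is nonincreasing in time at both workers, the larger of its two tracker entries cannot increase.

For $t\le t_0+1$ all decoys are zero, so both $q$-entries of both trackers equal $\Phi'((t-1)/T)$. Up to $t_1$ this is at least $30$, while the decoy entries are at most $P$ by the maximum principle. From $t_1$ to $t_0$ it is at least $1$, while the decoy entries equal $1$. At $t_0+1$, all entries equal $1$.

From then on, $q_1+q_2$ is constant. At the owner, $\varphi'(q^+)=\varphi'(q^++a_{kj}/c)=0$. At the other worker, $\varphi'(q^-)=2$ and $q^-+a_{kj}/c$ is nondecreasing. Hence every partial derivative is nonincreasing in time, and all tracker entries stay at most $1$.

Until block $j$ ends, the other worker's value of $a_{kj}$ is at most

$$\frac{2T}M\cdot\frac\rho2\cdot\frac2M=\frac{2\gamma}{M^2}\le cb.$$

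The two derivatives in $a_{kj}$ are therefore still $0$ and $2$, and its tracker entries are still $1$. So the schedule is admissible for DeSVRFW-gt.

**The values.** Every scheduled output has $q_1+q_2=t_0/T$, and hence $h\le124/\gamma+60cM$. Choose $\gamma$ large, then $M$ large, and apply Lemma 1 with a small accuracy $\eta'$. This proves (a).

The function $g=h+cM(\varphi(q_1)+\varphi(q_2))$ is concave and monotone DR-submodular. Its values and gradients are within $\eta'+60cM$ of those of $f$. Apply Theorem 1 to $g$, regarding the workers' vectors as estimates of $\nabla g$. By Eq. (6), their error is at most $\eta'+60cM+\sqrt2LD/T$. For small $\eta'$, large $M$ and then large $T$, this proves (b). ∎

### 5.5 Proof of Theorem 4(b)

Assume $\rho\le1/64$. Divide the iterations into blocks of length $n=\lfloor1/(4\rho)\rfloor\ge16$, the last possibly shorter, and put $\delta=n/T$. Take $\tau$ as in Section 5.3 with $\varepsilon=1$. Define

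$$G(a,b)=a+b-\tfrac1{16}\big(ab-\tfrac3{16}\big)_+^2,$$

$$g=\sum_j\delta\,G\big(\tau(x_{1j}/\delta),\tau(x_{2j}/\delta)\big),\qquad h=1-(1-x_0)e^{-g},$$

where $j$ runs over the blocks. The function $G$ is monotone DR-submodular on $[0,2]^2$, so $h$ is monotone DR-submodular. Its maximum over the simplex is $1$. Both $\|\nabla g\|^2$ and the smoothness constant of $g$ are $\mathcal O(1/\delta)$, so $h$ is $\mathcal O(\rho T)$-smooth.

In block $j$, worker $k$ chooses $x_{kj}$. The exceptions are the first two iterations, where both workers choose $x_{11}$ and then $x_{21}$.

During a block, the variable belonging to the other worker is at most $1/T+n\rho\delta/2\le3\delta/16$. The squared term of that block is therefore inactive. After the block, its normalized variables $a,b$ satisfy $a+b=1$ and move monotonically towards $1/2$. Hence $ab$ is nondecreasing.

By symmetry, $E_t=e^{-g(\mathbf x_t^{(k)})}$ does not depend on $k$. The squared terms never decrease, so $E_s\le e^{(t-s)/T}E_t$ for $s\le t$.

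Fix a coordinate $i$ and let $Q_t^{(k)}=E_t-\partial_ih(\mathbf x_t^{(k)})\ge0$. For $x_0$ and for the variables of current or future blocks, $Q$ has always been zero. Their entries of $\mathbf y_t$ therefore equal $E_t$ under both methods. Under gossip no entry exceeds $E_t$, so the schedule is admissible.

For tracking, consider a variable $a$ of a finished block. It has $Q_t=E_t\,b\,(ab-\frac3{16})_+/8$. This is positive only if $1/4<b<3/4$, and from then on $b$ can shrink by a factor of at most $3/2$. Hence

$$Q_s^{(k)}\le\tfrac32e^{(t-s)/T}Q_t^{(k)}\qquad(s\le t).$$

By Eq. (3), the shortfall of the tracker entries below $E_t$ is $W$ times the vector with entries

$$Q_t^{(k)}-\frac\rho2\sum_{s<t}(1-\rho)^{t-1-s}\big(Q_s^{(k)}-Q_s^{(3-k)}\big)\ \ge\ Q_t^{(k)}\Big(1-\frac34\cdot\frac\rho{\rho-1/T}\Big).$$

The right side is nonnegative because $\rho T\ge4$. The schedule is thus admissible for tracking as well.

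At $\bar{\mathbf x}_{T+1}$, every full block has $a=b=1/2$ and loses $2^{-12}\delta$. Full blocks contain at least half of the iterations, so $g\le1-2^{-13}$ and $h\le1-1/e-2^{-13}/e$.

Apply Lemma 1 with accuracy $2^{-18}$, and let $\rho_0=\min\{\beta,1/64\}$. The expected value falls short of $(1-1/e)\mathrm{OPT}$ by at least $2^{-15}$, while $LR^2=\mathcal O(\rho T)$. ∎

## 6 Conclusions

Identically distributed data improve the network dependence of both methods to $1/\rho$, under positive semidefinite weights, and no further. On weakly coupled networks, either method can lose any constant ratio, although each worker could have succeeded alone. Plain gossip is safe for concave and coverage objectives. These lower bounds concern the two update rules, not all decentralized algorithms. We have not determined whether $1/\log\log K$ is the true worst-case order for gossip.
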